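# Kullback–Leibler Stopping: The Cost of Relative Accuracy for Signed Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A stopping rule samples until it can estimate a mean with relative error $\epsilon$ and confidence $1-\delta$. For bounded nonnegative variables, the optimal number of samples is known up to a constant. Mnih, Szepesvári and Audibert handled signed variables at the cost of an iterated-logarithm factor, and asked whether that cost can be avoided. We show that it cannot, and we determine its size. The sample complexity is the maximum of an accuracy term, which has no iterated logarithm, and a sign term, which does not depend on $\epsilon$. One rule attains this maximum within a factor $1+O(1/\sqrt{\log(1/\delta)})$, uniformly over distributions and accuracies. We match the accuracy term at every distribution, up to an additive $O(\log\log(1/\delta))$ nats, and the sign term at all but a sparse set of scales.

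## 1. Introduction

Many learning algorithms replace a pass over a large dataset by an estimate from a sample. The quantity being estimated, such as the edge of a weak learner, often has unknown sign and magnitude. Relative accuracy is then the natural goal, and the sample size has to be chosen from the data.

The EBStop and EBGStop rules of Mnih et al. (2008) do this with confidence intervals that hold at all times simultaneously. The price of simultaneous coverage multiplies their whole sample bound.

We separate two tasks: ruling out a zero mean, and measuring the mean accurately. Only the first needs protection at all times. Once it is done, intervals with a *constant* threshold are safe for the second, even on the same samples. This gives a rule with the optimal leading constant, and our lower bounds settle the question with which Mnih et al. conclude.

Section 2 introduces the confidence bounds. Section 3 reviews earlier rules, then presents and analyzes the new one. Section 4 proves the lower bounds, and Section 5 lists what remains open.

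## 2. Empirical Bernstein Bounds vs. Kullback–Leibler Bounds

Let $X,X_1,X_2,\ldots$ be i.i.d. with law $P$ on a known interval $[a,b]$, with mean $\mu$ and variance $\sigma^2$, and put $R=b-a$. The empirical mean and variance (with divisor $t$) are $\overline X_t$ and $\overline\sigma_t^2$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

The empirical Bernstein bound (Audibert et al., 2007) uses two moments. Sharp constants require the convex function
$$K(m)=\inf\{\mathrm{KL}(P,Q): Q\text{ is a law on }[a,b]\text{ with mean }m\}.$$

**Lemma 1** (Honda & Takemura, 2010). *For $m\in(a,b)$ with $m\ne\mu$,*
$$K(m)=\max_{-1/(b-m)\le\lambda\le1/(m-a)}\mathbb E\log(1+\lambda(X-m)).$$
*The maximizer $\lambda$ has the sign of $\mu-m$. The variable $Y=\lambda(X-m)$ satisfies $\mathbb E[1/(1+Y)]\le1$, with equality if $\lambda$ is interior. An optimal $Q$ is $P/(1+Y)$, with the remaining mass placed at $a$ if $m<\mu$ and at $b$ if $m>\mu$.*

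The next lemma relates such quantities to the variance.

**Lemma 2.** *Let $|V|\le R$ have mean $h\neq0$ and variance $\sigma^2$. Let $\lambda^*$ maximize $f(\lambda)=\mathbb E\log(1+\lambda V)$ over $|\lambda|\le1/R$. Then*
$$\frac{h^2}{2\sigma^2+4R|h|}\le f(\lambda^*)\le(1+R|\lambda^*|)\frac{h^2}{2\sigma^2},\qquad|\lambda^*|\ge\frac{|h|}{\sigma^2+2R|h|}.$$

*Proof.* Take $R=1$ and $h>0$, and let $v=\mathbb EV^2\in[\sigma^2,\sigma^2+h]$. We have $f'(\lambda)=h-\lambda\mathbb E[V^2/(1+\lambda V)]$. On $[0,h/(v+h)]$ this is at least $h-\lambda(v+h)\ge0$. On $[0,\lambda^*)$ it is at most $h-\lambda v/(1+\lambda^*)$. Integrating the two bounds gives the claims. ∎

For a threshold $\beta\ge1$, define
$$\mathrm{LB}_t=\max_{\theta\le a-R/\beta}\Big\{\theta+e^{-\beta/t}\prod_{i\le t}(X_i-\theta)^{1/t}\Big\},\qquad
\mathrm{UB}_t=\min_{\theta\ge b+R/\beta}\Big\{\theta-e^{-\beta/t}\prod_{i\le t}(\theta-X_i)^{1/t}\Big\}.$$
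These are the usual empirical Kullback–Leibler limits for a slightly longer interval, written in the geometric-mean form of Van Parys et al. (2021).

**Lemma 3.** *If $\theta$ attains the maximum in $\mathrm{LB}_t$, then*
$$\frac{\overline\sigma_t^2}{4(b-\theta)}\le\overline X_t-\mathrm{LB}_t\le2\overline\sigma_t\sqrt{\frac\beta t}+\frac{2R\beta}t .$$
*The mirror statement holds for $\mathrm{UB}_t$. Moreover, $\mathrm{UB}_t-\mathrm{LB}_t\ge R/(2t)$.*

*Proof.* Put $r=\beta/t$. Let $A$ and $G$ be the arithmetic and geometric means of the $X_i-\theta$, so that $\overline X_t-\mathrm{LB}_t=A-e^{-r}G$. Since $G$ is at most the squared average of the $\sqrt{X_i-\theta}$, the difference $A-G$ is at least their empirical variance. That variance is at least $\overline\sigma_t^2/(4(b-\theta))$.

Also $A-e^{-r}G\ge(1-e^{-r})(\overline X_t-a)$. Adding the mirror inequality gives a width of at least $(1-e^{-1/t})R\ge R/(2t)$.

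For the upper bound, use the candidate $\theta=\overline X_t-y$ with $y=2R+\overline\sigma_t/\sqrt r$. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, its geometric mean is at least $y\exp(-\overline\sigma_t^2/y^2)$. Hence $\overline X_t-\mathrm{LB}_t\le yr+\overline\sigma_t^2/y$. ∎

## 3. Stopping Rules

A possibly randomized algorithm that takes $T$ samples and returns $\hat\mu$ is an *$(\epsilon,\delta)$-stopping rule* if
$$\mathbb P\big[T<\infty,\ |\hat\mu-\mu|\le\epsilon|\mu|\big]\ge1-\delta$$
for every law on $[a,b]$ with $\mu\ne0$. Throughout, $\epsilon,\delta\in(0,1/3]$, and
$$L=\log\frac1\delta,\qquad\rho=\frac{1+\epsilon}{1-\epsilon}\le2,\qquad\Gamma=\max\Big(\frac{\sigma^2}{\epsilon^2\mu^2},\frac R{\epsilon|\mu|}\Big).$$
Except in Section 3.4, we assume $a\le0\le b$.

For variables in $[0,R]$, the $\mathcal{AA}$ algorithm of Dagum et al. (2000) satisfies, with probability at least $1-\delta$,
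$$T\le C\,\Gamma L.\tag{1}$$
They also show that this order is optimal. Narayanan et al. (2024) give another route to this rate and treat absolute error. Hart and Cîrstoiu (2026), working with observations in $[0,1]$, recover it with confidence sequences tuned to $\epsilon$.

For signed variables, EBGStop (Mnih et al., 2008) guarantees
$$T\le C\,\Gamma\Big(L+\log\log\frac R{\epsilon|\mu|}\Big).\tag{2}$$
Tighter confidence sequences can be used in the same scheme (Kuchibhotla & Zheng, 2021; Orabona & Jun, 2024), but they still pay for coverage at all times. One can also run EBGStop at constant accuracy and then switch to an absolute-error rule. That separates the iterated logarithm from $\epsilon$, but it loses constant factors and leaves an unnecessary term $(R/|\mu|)\log\log(R/|\mu|)$.

Sharp constants are known for neighbouring problems. The function $K$ governs the width of confidence intervals (Shekhar & Ramdas, 2023; Deep et al., 2025). The closest work is that of Orabona (2026). He finds the expected time needed to reject a given mean, to first order and uniformly over bounded alternatives, and derives the time at which the associated confidence sequences reach a prescribed width. Our sign term is his testing complexity. We show how it combines with relative accuracy, and we locate the cost of that accuracy, among all rules, beyond first order.

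### 3.1. Two Information Rates

Let $\mu\ne0$. In statements involving $I$ below, we leave aside the point masses at $a$ and $b$. Define
$$I=\min_m\max\{K(m),K(\rho m)\},\qquad J=\max_{|\lambda|\le1/R}\mathbb E\log(1+\lambda X).$$
The rate $I$ is of the kind that arises in problems with several correct answers (Degenne & Koolen, 2019). Let $\lambda^*$ attain $J$, and put
$$\Lambda=\log\Big(1+\log\frac1{R|\lambda^*|}\Big),\qquad M=L+\Lambda,\qquad \boxed{N=\max\Big(\frac LI,\frac MJ\Big).}$$
We will show that $N$ is the sample complexity. The term $M/J$ does not involve $\epsilon$, and $\Lambda=0$ for nonnegative variables.

By symmetry, suppose $\mu>0$. The function $K$ is continuous on $(a,b)$, vanishes only at $\mu$, and diverges at $b$. So there are $0<m_-<\mu<m_+=\rho m_-$ with $K(m_\pm)=I$. Let $1/y_\pm$ be the absolute values of the maximizers in Lemma 1, and let $Q_\pm$ be the optimal laws. Set
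$$Y_-=\frac{X-m_-}{y_-},\qquad Y_+=\frac{m_+-X}{y_+},\qquad Z_\pm=\log(1+Y_\pm),$$
$$D=\rho y_-+y_+,\qquad w_-=\frac{\rho y_-}D,\qquad w_+=\frac{y_+}D,\qquad W=w_-Z_-+w_+Z_+ .$$
A subscript $i$ will denote evaluation at $X_i$. The random walk with steps $W_i$ drives both our upper and our lower bound.

**Lemma 4.** *We have $D\ge R$, $\mathbb EW=I$, $\mathbb Ee^{-W}\le1$, and*
$$W\le\log\big(1+(\rho-1)X/D\big)\le\log2.\tag{3}$$
*Moreover, $I\le\min(1,6\epsilon)J$, and*
$$\frac1I\le\frac{2\sigma^2}{\epsilon^2\mu^2}+\frac{4R}{\epsilon|\mu|},\qquad\frac1J\le\frac{2\sigma^2}{\mu^2}+\frac{4R}{|\mu|},\qquad\Lambda\le1+\log\log\Big(e+\frac{\sigma^2}{R|\mu|}\Big).\tag{4}$$

*Proof.* First, $D\ge\rho(m_--a)+(b-m_+)=b-\rho a\ge R$. The two expectations follow from Lemma 1 and convexity. Concavity gives $W\le\log(1+w_-Y_-+w_+Y_+)$, which is (3). Since $(\rho-1)/D\le1/R$, taking expectations gives $I\le J$.

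If $6\epsilon<1$, take the pair $m'_\pm$ for accuracy $1/3$, whose difference is $m'_-\ge\mu/2$. The points $\mu+6\epsilon(m'_\pm-\mu)$ differ by at least $3\epsilon\mu\ge(\rho-1)\mu$, so their ratio is at least $\rho$. Between them $K\le6\epsilon J$ by convexity. Hence $I\le6\epsilon J$.

One of $m_\pm$ is at distance at least $\epsilon\mu$ from $\mu$. Lemma 2, applied to $X$ minus that point and then to $X$, gives (4). ∎

### 3.2. KLStop

Put $\eta=\delta/10$, and let $\beta>2$ solve $\beta^2e^{-\beta}=\delta/140$. Then
$$\max\big(10,\log(1/\eta)\big)\le\beta\le L+2\log L+C .$$

The rule may stop only after a *gate* has opened. The gate is a test of $\mu=0$ with a prior of the type introduced by Robbins (1970) and used by Orabona and Jun (2024). Let $\pi$ be the law of $\pm e^{-s}/R$, where the sign is uniform and $s\ge0$ has density $(1+s)^{-1}(1+\log(1+s))^{-2}$. Put
$$\Pi_t=\int\prod_{i\le t}(1+\lambda X_i)\,\pi(d\lambda),\qquad\tau=\min\{t:\Pi_t\ge1/\eta\}.$$

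**Algorithm 1** KLStop

```
t ← 0, open ← false
repeat
    t ← t + 1
    draw X_t
    if Π_t ≥ 1/η then open ← true
until open and UB_t − LB_t ≤ ε |UB_t + LB_t|
return 2 · LB_t · UB_t / (LB_t + UB_t)
```

The width condition has the same form as in EBStop, but the threshold $\beta$ never grows.

**Lemma 5.** *(i) If $\sum_{i\le t}\log(1+\lambda^*X_i)\ge M+C\sqrt M$, then $\tau\le t$. (ii) $\mathbb P[\tau\le\eta^2\sigma^2/\mu^2]\le2\eta$.*

*Proof.* (i) We localize the prior as in Orabona (2026). Suppose the sum is at least $u\ge1$. By concavity, it stays at least $u-1$ when $\lambda^*$ is multiplied by a factor in $[e^{-1/u},1]$. These values of $\lambda$ have prior mass at least $e^{-\Lambda}/(4u(2+\Lambda)^2)$. Thus $\Pi_t\ge1/\eta$ if $u=M+C\sqrt M$ with $C$ large enough.

(ii) Lemma 1 on $[-R,R]$ gives a mean-zero law $Q$ with $\mathrm{KL}(P,Q)=J$, and $J\le\mu^2/\sigma^2$ by Lemma 2. Under $Q$, the process $\Pi_t$ is a nonnegative martingale, so Ville's inequality gives $Q[\tau<\infty]\le\eta$. By Pinsker's inequality, $\mathbb P[\tau\le n]\le\eta+\sqrt{nJ/2}$. ∎

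**Theorem 1** (Correctness). *KLStop is an $(\epsilon,\delta)$-stopping rule.*

The intervals $[\mathrm{LB}_t,\mathrm{UB}_t]$ need not cover $\mu$ at all times. We show that an error *at time $T$* must be caused by a $\theta$ in a deterministic window whose logarithmic length is $O(L)$. A standard geometric-grid argument (compare Garivier, 2013) then covers that window.

*Proof.* Scale so that $R=1$. Lemmas 3 and 5(i) and the law of large numbers give $T<\infty$ almost surely.

Write $H=\mathrm{UB}_T-\mathrm{LB}_T$. The two limits have the same sign, and
$$\hat\mu=\mathrm{LB}_T\Big(1+\frac H{\mathrm{LB}_T+\mathrm{UB}_T}\Big)=\mathrm{UB}_T\Big(1-\frac H{\mathrm{LB}_T+\mathrm{UB}_T}\Big).$$
So $\hat\mu$ lies in the interval and is within relative error $\epsilon$ of each of its points. An error therefore requires $\mu\notin[\mathrm{LB}_T,\mathrm{UB}_T]$. In particular, we may assume $\sigma>0$.

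Put $\alpha=\epsilon|\mu|$, $\kappa=6\eta^{-3/2}$ and $y_0=1+\sigma^2/\alpha$. Let $\Delta_t=\overline X_t-\mu$ and $v_t=t^{-1}\sum_{i\le t}(X_i-\mu)^2$, and define
$$n_0=\frac{\eta^2\sigma^2}{\mu^2},\qquad n_1=\frac1{2\kappa\alpha},\qquad n_2=\frac{36\beta(\sigma^2+\alpha)}{\eta\alpha^2}.$$
With probability at least $1-8\eta$, all of the following hold.

- (a) $\tau>n_0$.
- (b) $|\Delta_t|\le\sigma/\sqrt{\eta n_j}$ for all $t\ge n_j$ and $j=0,1,2$.
- (c) $|v_t-\sigma^2|\le\sigma/\sqrt{\eta n_1}$ for all $t\ge n_1$.
- (d) $v_t\le\sigma^2/\eta$ for all $t$.
- (e) $|t\Delta_t|\le\sigma\sqrt{n_2/\eta}$ for all $t\le n_2$.

Here (a) is Lemma 5(ii), and (e) is Kolmogorov's inequality. Items (b)–(d) follow from Doob's inequality, because sample averages are reverse martingales and $\mathrm{Var}((X-\mu)^2)\le\sigma^2$.

Assume (a)–(e), and suppose the answer is wrong. If $T\ge n_2$, then Lemma 3, (b) and (d) give
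$$|\hat\mu-\mu|\le3\sigma\sqrt{\beta/(\eta n_2)}+2\beta/n_2\le\alpha .$$
Hence $T<n_2$.

Suppose $\mathrm{LB}_T>\mu$, the other case being symmetric. Let $\theta$ attain $\mathrm{LB}_T$, and put $y=\mu-\theta\ge\mu-a+1/\beta$. Then
$$\sum_{i\le T}\log\Big(1+\frac{X_i-\mu}y\Big)>\beta.\tag{5}$$
The left side is at most $T\Delta_T/y$, so (e) gives $y\le6y_0/\eta$.

We next bound $y$ from below. By (a) and (b), $|\overline X_T|\le2\eta^{-3/2}|\mu|$. The stopping condition gives $H\le\epsilon(2|\overline X_T|+H)$, so $H\le3\epsilon|\overline X_T|\le\kappa\alpha$. Lemma 3 now yields $T\ge n_1$ and $\overline\sigma_T^2\le4(y+1)\kappa\alpha$. On the other hand, (b), (c) and $|\Delta_T|\le1$ give
$$\overline\sigma_T^2=v_T-\Delta_T^2\ge\sigma^2-\frac{2\sigma}{\sqrt{\eta n_1}}\ge\frac{\sigma^2}2-\frac{4\kappa\alpha}\eta .$$
Together these imply $y_0\le17\kappa(y+1)/\eta\le17\kappa(1+\beta)y/\eta$.

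Thus $y$ lies in a deterministic interval whose endpoints have ratio $612(1+\beta)\eta^{-7/2}\le e^{5\beta}$. Round $y$ up to a geometric grid with ratio $e^{1/\beta}$ and at most $5\beta^2+1$ points. By concavity, the sum in (5) remains at least $\beta-1$. For a fixed grid point $y\ge\mu-a$, Ville's inequality bounds the probability that the sum ever reaches $\beta-1$ by $e^{1-\beta}$. The error probability is therefore at most
$$8\eta+2(5\beta^2+1)e^{1-\beta}\le8\eta+28\beta^2e^{-\beta}=\delta.\qquad∎$$

### 3.3. Analysis of KLStop

**Theorem 2** (Sample Complexity). *The number of samples taken by KLStop satisfies*
$$\mathbb ET\le N+C\Big(\frac{\sqrt L}I+\frac{\sqrt M}J\Big)\le\Big(1+\frac{2C}{\sqrt L}\Big)N,\tag{6}$$
*and $T\le CN$ with probability at least $1-\delta$. If $M/J\le L/(2I)$, then*
$$\mathbb ET\le\frac{L+2\log L+C}I.\tag{7}$$

By Lemma 4, the condition for (7) holds whenever $12\epsilon M\le L$. In particular, it holds for all nonnegative variables when $\epsilon\le1/12$.

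*Proof.* Assume $\mu>0$. We first show that
$$\sum_{i\le t}W_i\ge\beta+3\quad\text{implies the width condition at time }t.\tag{8}$$
Use the candidate $\theta=m_--y_--R/\beta$ in $\mathrm{LB}_t$. Write $r=\beta/t$, and let $\overline Z_\pm$ be the averages up to time $t$. The geometric mean is superadditive, so
$$\mathrm{LB}_t\ge\theta+e^{-r}\big(y_-e^{\overline Z_-}+R/\beta\big)\ge m_-+y_-(\overline Z_--r)-R/t .$$
Likewise, $\mathrm{UB}_t\le m_+-y_+(\overline Z_+-r)+R/t$. Hence
$$t(\rho\,\mathrm{LB}_t-\mathrm{UB}_t)\ge D\Big(\sum_{i\le t}W_i-\beta\Big)-3R,$$
and (8) follows from $D\ge R$.

Next we need a tail bound. Let $\psi(z)=e^{-z}-1+z$. For any $z_0\ge0$,
$$z^2\le(2+z_0)\psi(z)\qquad\text{for }z\le z_0.\tag{9}$$
Also $\psi(pz)\le2p^2\psi(z)$ for $z\le1$ and $p\in[0,1]$. This follows from the power series when $z\le0$, and otherwise from (9) and $\psi(pz)\le p^2z^2/2$.

Suppose $Z\le1$, $\mathbb Ee^{-Z}\le1$ and $\mathbb EZ=k>0$. Then $\mathbb E\psi(Z)\le k$, so $\mathbb Ee^{-pZ}\le e^{-kp(1-2p)}$. For $u,z>0$, Chernoff's bound with $p=\min(1/4,\sqrt{z/(4u)})$ gives
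$$\mathbb P\Big[\sum_{i\le n}Z_i<u\Big]\le e^{-z}\qquad\text{whenever }nk\ge u+4\sqrt{uz}+8z.\tag{10}$$

Both $W$ and $\log(1+\lambda^*X)$ meet these conditions, the latter by Lemma 1 on $[-R,R]$. By (8) and Lemma 5(i), with probability at least $1-2e^{-z}$,
$$T\le\max\Big(\frac{L+C\sqrt{L(1+z)}+Cz}I,\ \frac{M+C\sqrt{M(1+z)}+Cz}J\Big).$$
Rounding is absorbed because $I,J\le1$. Taking $z=\log(2/\delta)$ gives the high-probability bound. Integrating over $z$ gives (6), and also $\mathbb ET^2\le CN^2$.

For (7) we may assume $L$ is large, since otherwise (6) suffices. Let $\tau'$ be the first time that $\sum_{i\le t}W_i\ge\beta+3$. Wald's identity and (3) give $\mathbb E\tau'\le(\beta+4)/I$. Moreover, $T\le\tau'$ unless $\tau>\tau'$.

Let $n=\lceil3L/(4I)\rceil$. Since $nJ\ge3M/2$, Lemma 5(i) and (10) give $\mathbb P[\tau>n]\le e^{-cL}$. Since $W\le1$ and $\mathbb EW^2\le3I$ by (9), the maximal form of Bernstein's inequality gives $\mathbb P[\tau'\le n]\le e^{-cL}$. By Cauchy–Schwarz,
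$$\mathbb ET\le\mathbb E\tau'+C(L/I)e^{-cL/2}\le(\beta+C)/I.\qquad∎$$

### 3.4. When Only the Range Is Known

EBGStop uses $R$ but not the location of the support. The next result improves (2) under that same assumption.

**Corollary 1.** *There is a rule that is an $(\epsilon,\delta)$-stopping rule for all laws whose support has diameter at most $R$, and that satisfies*
$$T\le1+C\,\Gamma L+C\frac{\sigma^2}{\mu^2}\log\log\Big(e+\frac{\sigma^2}{R|\mu|}\Big)\tag{11}$$
*with probability at least $1-\delta$. The same bound holds for $\mathbb ET$.*

*Proof.* For KLStop itself, (11) follows from Theorem 2 and (4). The term $R\Lambda/|\mu|$ is absorbed because $\log\log(e+x)\le x$.

In general, draw one extra sample $X_0$, and by symmetry suppose $X_0\ge0$. If $X_0\le3R$, run KLStop on $[-2R,5R]$. Otherwise $\mu\in[2X_0/3,4X_0/3]$, and there are two cases.

If $\epsilon X_0\ge2R$, return $X_0$, whose error is at most $R\le\epsilon\mu$.

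If $\epsilon X_0<2R$, apply KLStop on $[0,4R]$ to the variables $X_i-X_0+2R\in[R,3R]$, with accuracy $\epsilon'=\epsilon X_0/(6R)$, and shift the answer back. On success the error is at most $3R\epsilon'\le\epsilon\mu$. Here $\Lambda=0$ and $\epsilon'R\ge\epsilon\mu/8$, so the cost is at most $C\Gamma L$. ∎

The last term of (11) is dominated by $C\Gamma L$ unless $e+\sigma^2/(R|\mu|)>\exp(\delta^{-1/\epsilon^2})$. For $\epsilon=\delta=0.1$, this threshold is $\exp(10^{100})$.

## 4. Lower Bounds

### 4.1. The Cost of Accuracy

**Theorem 3** (Accuracy). *Every $(\epsilon,\delta)$-stopping rule satisfies, at every $P$,*
$$\mathbb ET\ge\frac{L-C\log(2L)}I.$$

Comparing $P$ with two fixed alternatives, as in Hoeffding (1960), loses a term of order $\sqrt L$, because the two likelihood ratios fluctuate against each other. We use polynomially many pairs of alternatives, and choose after stopping the pair that balances them.

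*Proof.* Take $R=1$, $\mu>0$, and $L$ larger than a universal constant. Recompute $I$, $m_\pm$, $y_\pm$, $Q_\pm$ and the variables derived from them for the interval $[a-1/L,\,b+1/L]$. This can only decrease $I$, so it suffices to prove the bound for the new $I$. We may assume $I\,\mathbb ET\le L$. By (3), $I\le\min(\mu,\log2)$.

Now $y_\pm(1+Y_\pm)\ge1/L$ and $\mathbb EZ_\pm\le\log2$, so $y_\pm\ge1/(2L)$. Put $B_\pm=1+2/y_\pm$. Then
$$1+|Y_\pm|\le B_\pm\le5L,\qquad w_\pm B_\pm\le5 .$$
On either side, $\psi(Z)=\int_0^Yu(1+u)^{-2}du$ and $\mathbb E\psi(Z)\le I$. Comparing integrands gives $Y-Z\le B\psi(Z)$ and $Y^2\le2B^2\psi(Z)$. Together with (9), this yields
$$\mathbb EY_\pm\le2B_\pm I,\qquad\mathbb EY_\pm^2\le2B_\pm^2I,\qquad\mathbb EZ_\pm^2\le CI\log L.\tag{12}$$

*Step 1: a family of alternatives.* For $s_\pm\in[-1/(2B_\pm),1]$, consider $(1-s_\pm)Q_\pm+s_\pm P$. This is a probability law. It consists of the density $(1+s_\pm Y_\pm)/(1+Y_\pm)$ with respect to $P$, and an atom of mass at most $2I$ at one of the new endpoints. The two means are $m_-+s_-(\mu-m_-)\ge\mu/4$ and $m_+-s_+(m_+-\mu)\ge\mu$.

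Call the upper mean minus $\rho$ times the lower mean the *gap*. It is nonnegative exactly when
$$\sum_\pm w_\pm s_\pm\,\mathbb EY_\pm\le0.\tag{13}$$
Given such a pair, move the two atoms to $a$ and $b$. This lowers the gap by at most $6I/L$. Then add mass $7I/L$ at $a$ to the lower law and at $b$ to the upper law, and normalize. Since $b-\rho a\ge1$, the gap becomes strictly positive. Both means stay positive, because $I\le\mu$ and $L$ is large. We now have two laws on $[a,b]$ such that every answer is wrong for at least one of them.

Define
$$\phi_\pm(s)=\sum_{i\le T}\log(1+sY_{\pm,i}),\qquad S_\pm=\phi_\pm(1),$$
$$L'=L-5\log L-7IT/L,\qquad x_\pm=S_\pm-L'.$$
Call $s_\pm\in[-1/(2B_\pm),1]$ *feasible* if $\phi_\pm(s_\pm)\ge x_\pm$. In that case, the stopped likelihood ratio of the corresponding modified law to $P$ is at least
$$\exp\big(\phi_\pm(s_\pm)-S_\pm-7IT/L\big)\ge\delta L^5 .$$
The rule errs with probability at most $\delta$ under each modified law. So both members of a fixed pair satisfying (13) are feasible with $P$-probability at most $2L^{-5}$.

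Restrict $s_\pm$ to multiples of $1/\lceil L^2\rceil$. There are at most $4L^4$ such pairs. Hence, on an event $\mathcal E$ of probability at least $1-8/L$, no feasible grid pair satisfies (13). In particular, $(0,0)$ is not feasible on $\mathcal E$.

If $L'\ge0$, each feasible set is an interval containing $1$, so rounding up preserves feasibility. Write $\nu_\pm=T\,\mathbb EY_\pm$. By (12), on $\mathcal E\cap\{L'\ge0\}$ every feasible pair obeys
$$\sum_\pm w_\pm s_\pm\nu_\pm\ge-20IT/L^2.\tag{14}$$

*Step 2: finding a feasible value.* Fix one side, drop its subscript, and put $\hat\nu=\sum_{i\le T}Y_i$. We claim that if $S>0$ and $|x|\le S/2$, then some feasible $s$ satisfies
$$|s|\le|x|/S,\qquad s\hat\nu\le x+16Bx^2/S.\tag{15}$$
From $\log(1+Y)\le Y-Y^2/(2B)$ we get $\hat\nu\ge S$ and $\sum_{i\le T}Y_i^2\le2B\hat\nu$. Therefore
$$\phi(s)\ge s\hat\nu-2Bs^2\hat\nu\qquad\text{for }|s|\le1/(2B).\tag{16}$$

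If $x<0$, take $s=\min\{0,(x+2Bx^2/\hat\nu)/\hat\nu\}$. The value $0$ is feasible. If $s<0$, then $|s|\le|x|/\hat\nu<1/(2B)$, and (16) shows that $s$ is feasible. In both cases (15) holds.

If $x\ge0$, concavity gives $\phi(x/S)\ge x$, so $\phi(s)=x$ for some $s\in[0,x/S]$. If $s\le1/(4B)$, then (16) gives $s\hat\nu\le x(1+4Bs)$. Otherwise concavity, $s\le1/2$ and $\phi(1)>0$ give
$$x\ge\tfrac12\phi\big(1/(4B)\big)\ge\hat\nu/(16B),$$
so that $s\hat\nu\le16Bsx$. This proves (15).

*Step 3: balancing.* Put
$$\Sigma=\sum_{i\le T}W_i=\sum_\pm w_\pm S_\pm,\qquad d=S_--S_+,\qquad\zeta=\sum_\pm w_\pm|\nu_\pm-\hat\nu_\pm|.$$
We claim that on $\mathcal E$,
$$\max(\Sigma,0)\ge L-5\log L-C(d^2+\zeta^2+IT)/L.\tag{17}$$
This is immediate if $\Sigma\ge L'$. If $|d|>L/8$ or $L'<L/2$, the right side is negative for large $C$.

In the remaining case, one of $x_\pm$ is negative, because $\Sigma<L'$. The other is positive, because $(0,0)$ is not feasible. Hence $|x_\pm|\le|d|\le L/8$ and $S_\pm\ge3L/8$. Inserting the values from Step 2 into (14) gives
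$$-20IT/L^2\le\Sigma-L'+C(d^2+|d|\zeta)/L,$$
which implies (17).

Wald's identities and (12) give $\mathbb E\Sigma=I\,\mathbb ET$, $\mathbb Ed^2\le CL\log L$ and $\mathbb E\zeta^2\le CL$. Also $\max(\Sigma,0)\le\Sigma+e^{-\Sigma}$, and $\mathbb Ee^{-\Sigma}\le1$ by optional stopping. Taking expectations over $\mathcal E$ in (17), we conclude that
$$I\,\mathbb ET+1\ge(1-8/L)(L-5\log L)-C\log L.\qquad∎$$

Theorem 3 is matched at *every* $P$, including those not covered by (7). Replace $\pi$ by the equal mixture of $\pi$ and a point mass at $(\rho-1)/D$. The proof of Theorem 1 is unaffected. By (3), the gate is open once $\sum_{i\le t}W_i\ge\beta+3$, so $\mathbb ET\le(\beta+4)/I$ at this $P$. Thus, uniformly in $P$ and $\epsilon$,
$$I\cdot\inf_{\text{rules}}\mathbb ET=L+O(\log 2L).$$

### 4.2. The Cost of the Sign

The last construction shows that a rule can avoid the term $M/J$ at any one distribution. We now show that it can do so only rarely.

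Let $P_0$ be any mean-zero law on $[a,b]$ with variance $\sigma_0^2>0$. For $s>0$, define
$$dP_s(x)=(1+e^{-s}x/R)\,dP_0(x).$$
The law $P_s$ has mean $\mu_s=e^{-s}\sigma_0^2/R$. The first-order condition gives $\lambda^*=e^{-s}/R$, so $J=\mathrm{KL}(P_s,P_0)$ and $\Lambda=\log(1+s)$.

These families cover all the relevant cases. By Lemma 1, every $P$ with $|\lambda^*|<1/R$ is of this form, up to reflection. For all other $P$ we have $\Lambda=0$ and $N=L/I$, so Theorem 3 already matches Theorem 2.

**Theorem 4** (Sign). *Fix an $(\epsilon,\delta)$-stopping rule, a number $s_0\in(0,1]$ and an integer $k\ge1$. For all but at most $(k+1)\exp(-\sqrt{L+\log(k+1)})$ of the values $s\in\{s_0,s_0+1,\ldots,s_0+k-1\}$, the following hold under $P_s$:*
$$\mathbb ET\ge\frac{(1-\delta)M-2\sqrt M}J,$$
*and $\mathbb P[T\le n]\ge1-\delta$ implies $n\ge\big((1-2\delta)M-2\sqrt M\big)/J$.*

The obstruction is due to Farrell (1964). The count of exceptional scales follows Chen and Li (2015) and Agrawal et al. (2026), and Orabona (2026) has a sharp minimax version for tests. For estimation the argument is short, because the answer itself identifies the scale.

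*Proof.* For $s\in s_0+\{0,1,\ldots\}$, let $F_s=\{T<\infty,\ |\hat\mu-\mu_s|\le\epsilon\mu_s\}$. These events are disjoint because $e>\rho$, so $P_0(F_s)\to0$. For fixed $n$,
$$P_0(T\le n)\le P_0(F_s)+P_s(F_s^c)+\mathrm{TV}(P_s^{\otimes n},P_0^{\otimes n}).$$
Letting $s\to\infty$ and then $n\to\infty$ gives $\sum_sP_0(F_s)\le P_0(T<\infty)\le\delta$.

Put $x=L+\log(k+1)$. At most $(k+1)e^{-\sqrt x}$ values of $s$ have $P_0(F_s)>e^{-x+\sqrt x}$. For the other values among the first $k$, we have $1\le M\le x$, and hence $\log(1/P_0(F_s))\ge M-\sqrt M$.

For any event $F$ determined at time $T$, Wald's identity and data processing give
$$J\,\mathbb E_sT\ge P_s(F)\log\frac1{P_0(F)}-\log2$$
(Kaufmann et al., 2016, Lemma 1). Taking $F=F_s$ proves the first claim. For the second, use the time $\min(T,n)$ and the event $F_s\cap\{T\le n\}$, whose $P_s$-probability is at least $1-2\delta$. ∎

Outside the exceptional scales, Theorems 3 and 4 give $\mathbb ET\ge(1-C/\sqrt L)N$, which matches (6).

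They also answer the question of Mnih et al. (2008). Fix $\epsilon$ and $\delta$, and let $s\to\infty$. By Lemma 2,
$$\frac MJ\sim\frac{2\sigma^2}{\mu^2}\log\log\frac R{\mu},$$
whereas the right side of (1) is $O(\mu^{-2})$. Therefore **no stopping rule achieves (1) on any interval with $a<0<b$**, either in expectation or with probability $1-\delta$.

In this limit the optimal constant is determined even for fixed $\delta$. Outside a set of scales of density zero, every rule has
$$\mathbb ET\ge\big(2(1-\delta)-o(1)\big)\frac{\sigma^2}{\mu^2}\log\log\frac R\mu .$$
By (6), KLStop attains the constant $2$, whatever the value of $\epsilon$. Giving up at once with probability $\delta-\delta'$, and otherwise running KLStop at level $\delta'$, attains $2(1-\delta+\delta')$ for any $\delta'\in(0,\delta)$.

## 5. Conclusions and Future Work

Relative estimation of a bounded signed mean costs $\max(L/I,(L+\Lambda)/J)$ samples to first order. KLStop attains this cost uniformly, and no rule improves on it except at a sparse set of scales. When the accuracy term is at least twice the sign term, KLStop is within $O(\log 2L)/I$ samples of the best rule designed for the particular distribution. The iterated logarithm of EBGStop cannot be removed, but it need only multiply $\sigma^2/\mu^2$.

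We have not determined the coefficient of $\log L$, and our bounds give only the order of the sample size when $\delta$ is fixed and $\epsilon\to0$. KLStop also stores its samples, and we have not evaluated it experimentally. A version with constant memory, and an analogue for racing algorithms, would be useful.
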